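# A Sharp kl Inequality for Martingales with Random Conditional Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $kl$ form of Hoeffding's inequality for $N$ variables in $[0,1]$ whose conditional means may depend on the past in an arbitrary way. When the conditional means are constant, $N$ times the divergence between the empirical and the true mean exceeds $x$ with probability at most $2e^{-x}$. We ask what replaces the factor $2$ when the empirical mean is compared with the random average of the conditional means. We show that the best factor valid for all $x$ is of order $\sqrt{N/\ln N}$. We also determine the worst-case probability, up to absolute constants, at every level $1\le x\le N/\ln N$. The logarithm in the denominator comes from a learning problem: a sequence can choose where to violate the inequality, but it pays for every change of its conditional mean while it makes that choice.

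## 1 Introduction

The first inequality of Hoeffding (1963) measures the deviation of an average of bounded variables by the binary relative entropy $kl$. It adapts to means close to $0$ or $1$ and has no parameter to tune. Seldin et al. (2011, 2012) proposed an inequality of this form as an alternative to Hoeffding-Azuma inequality. They compared dependent variables with independent Bernoulli variables and obtained the radius $\frac1N\ln\frac{N+1}{\delta}$ at confidence $1-\delta$. Their inequality requires all conditional means to equal one constant, as does the time-uniform version of Chugg et al. (2023). Under this assumption Chernoff's method reduces $N+1$ to $2$.

The assumption has a visible cost in the bandit analysis of Seldin et al. (2011). To keep the conditional means equal, all importance-weighted rewards are scaled by the smallest sampling probability of the whole game. Scaling each reward by its own sampling probability would avoid this, but it makes the conditional means random. We ask how much of the $kl$ inequality survives in that case.

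Earlier work handles random predictable quantities in three ways. Freedman (1975) and Fan et al. (2012) cap the conditional variance at a deterministic value. Kato (2020) uses a linear boundary, tuned to a guess of the empirical mean, and raises the question of replacing it by the envelope of such boundaries. Finally, peeling and mixtures give curved boundaries (Robbins and Siegmund, 1970; Garivier, 2013; Howard et al., 2021). For averages with a random number of terms they lead to factors such as $x\ln N$ or $\sqrt x\ln N$ in front of $e^{-x}$. To our knowledge, the correct factor for the $kl$ boundary with a fixed number of terms and random conditional means has not been determined.

We determine its order. For small $x$ it has the familiar form $\sqrt x\ln N$, because a sequence can imitate optional stopping by setting its conditional means to zero. For large $x$ stopping is too expensive, and the conditional means have to stay nearly constant. The sequence must then predict its own final average. We bound the cost of this prediction by a coding argument in the spirit of Rissanen (1984), and we construct a sequence that attains the bound.

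Section 2 states the results. Section 3 proves a comparison lemma, Sections 4 and 5 prove the upper and the lower bound, and Section 6 discusses what remains open.

## 2 Main Results

Let $N\ge2$, and let $X_1,\dots,X_N\in[0,1]$ be adapted to a filtration $(\mathcal F_j)$. Put
$$p_j=\mathbb E[X_j\mid\mathcal F_{j-1}],\qquad S_n=\sum_{j\le n}X_j,\qquad \bar p_n=\frac1n\sum_{j\le n}p_j,\qquad D=N\,kl\Big(\frac{S_N}N\Big\|\bar p_N\Big),$$
where $kl(q\|p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}$. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $\mathbb E[Z;H]$ for $\mathbb E[Z\mathbf 1_H]$.

Our starting point is a comparison with the binomial distribution that tolerates random means. It is a short consequence of a theorem of Hoeffding (1956). Comparisons with deterministic parameters were given by Bentkus (2004) and Seldin et al. (2011).

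**Lemma 1.** For any $\beta\in(0,1)$ and any continuous, convex, non-decreasing $f\ge0$,
$$\mathbb E[f(S_N);\ \bar p_N\le\beta]\le\mathbb Ef(\mathrm{Bin}(N,\beta)).$$

### 2.1 The Worst-Case Tail of the kl Divergence

Define
$$N_*=\frac N{\ln N},\qquad x_*=\min\{x,N_*\},\qquad g_N(x)=\sqrt{x_*}\,\ln\frac{eN_*}{x_*}.$$

**Theorem 2.** For every adapted sequence in $[0,1]$ and every $x\ge1$,
$$\mathbb P(D\ge x)\le C\,g_N(x)\,e^{-x}.$$

**Theorem 3.** For every $1\le x\le N_*$ there is an adapted sequence in $\{0,1\}$ with
$$\mathbb P(D\ge x)\ge c\min\{1,\ g_N(x)\,e^{-x}\}.$$

The two theorems identify the optimal confidence radius up to $O(1/N)$.

**Corollary 4.** (a) Let $C_N$ be the smallest number such that, for every adapted sequence and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$kl\Big(\frac{S_N}N\Big\|\bar p_N\Big)\le\frac1N\ln\frac{C_N}\delta .$$
Then $C_N\asymp\sqrt{N/\ln N}$.

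(b) Let $e^{-\sqrt N}\le\delta\le c$ and $\Lambda=\ln\frac{\ln N}\delta$. The smallest radius valid for all adapted sequences at this particular $\delta$ is $\frac1N\big(\Lambda+\frac12\ln\Lambda+O(1)\big)$.

Part (a) follows from $g_N\le2\sqrt{N_*}$ and $g_N(N_*)=\sqrt{N_*}$. Part (b) follows from $g_N(x)\asymp\sqrt x\ln N$ for $x\le N^{2/3}$.

### 2.2 Comparison with Earlier Inequalities

By part (a), for large $N$ the single-martingale inequality of Seldin et al. (2011) remains true without any assumption on the conditional means, and its factor $N+1$ can be reduced to $o(\sqrt N)$. The Chernoff factor $2$ does not survive.

A level curve of $kl$ is the envelope of its tangent lines, each of which is crossed with probability at most $e^{-x}$. For these lines, $g_N(x)$ is therefore the price of passing to the envelope, the step that Kato (2020) asked about.

### 2.3 Application to Weighted Sampling

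Let an arm with rewards in $[0,1]$ and mean $R(a)$ be played at round $j$ with probability $\pi_j(a)>0$, and let $R_j^a$ be its importance-weighted reward. Take any weights $0\le w_j\le\pi_j(a)$ determined by the past. Then $w_jR_j^a\in[0,1]$ has conditional mean $w_jR(a)$. Hence, with probability at least $1-\delta$,
$$kl\Big(\frac1N\sum_jw_jR_j^a\ \Big\|\ R(a)\cdot\frac1N\sum_jw_j\Big)\le\frac1N\ln\frac{C\sqrt{N/\ln N}}\delta .$$
The choice $w_j=\pi_j(a)$ keeps the $kl$ form and replaces the minimal sampling probability by the average one.

## 3 Proof of Lemma 1 and a Local Tail Bound

We call a sequence a *tree* if $X_j\in\{0,1\}$ and $p_j$ is a deterministic function of $X_1,\dots,X_{j-1}$. Trees are extremal for convex functions.

**Lemma 5.** Let $f:[0,N]^2\to[0,\infty]$ be lower semicontinuous, and convex in its first argument. For any adapted sequence, $\mathbb Ef(S_N,N\bar p_N)$ is at most the supremum of the same expectation over trees.

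**Proof.** Put $V_N=f$ and
$$V_{j-1}(s,a)=\sup_{p\in[0,1]}\{pV_j(s+1,a+p)+(1-p)V_j(s,a+p)\}.$$
Each $V_j$ is lower semicontinuous and convex in $s$. Convexity gives $V_j(s+X,a)\le XV_j(s+1,a)+(1-X)V_j(s,a)$ for $X\in[0,1]$. Therefore $\mathbb EV_j(S_j,\sum_{i\le j}p_i)$ does not increase with $j$. Finally, $V_0(0,0)$ is the supremum over trees. ∎

**Proof of Lemma 1.** For trees we use induction on $N$, the case of one variable being clear. We may assume $p_1\le N\beta$. Let $\beta'=\min\{1,\frac{N\beta-p_1}{N-1}\}$. The induction hypothesis, applied to both subtrees, bounds the left-hand side by $\mathbb Ef(X_1+\mathrm{Bin}(N-1,\beta'))$ with independent summands.

Among sums of $N$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of a convex function (Hoeffding, 1956, Theorem 3). Here the mean is at most $N\beta$ and $f$ is non-decreasing, so the claim for trees follows.

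For general sequences, apply Lemma 5 to $f(s)\mathbf 1\{a<N\beta''\}$ and let $\beta''\downarrow\beta$. ∎

We next use Lemma 1 to recover the "missing factor" in Chernoff's bound (Talagrand, 1995), with a piecewise linear function as in Bentkus (2004). Define the tilted mean and its variance by
$$T_\lambda(p)=\frac{e^\lambda p}{1+up},\qquad \sigma_\lambda(p)=T_\lambda(p)(1-T_\lambda(p)),\qquad\text{where } u=e^\lambda-1 .$$

**Lemma 6.** For a tree of length $r$, an integer $h$, $\beta\in(0,1)$ and $\lambda\ge1$,
$$\mathbb P(S_r\ge h,\ \bar p_r\le\beta)\lesssim\frac{e^{-\lambda h}(1+u\beta)^r}{\sqrt{r\sigma_\lambda(\beta)}}.$$

**Proof.** Lemma 1 with $f(s)=(s-h+1)_+$ gives the bound
$$e^{-\lambda h}(1+u\beta)^r\sum_{i\ge0}(i+1)e^{-\lambda i}\,\mathbb P\big(\mathrm{Bin}(r,T_\lambda(\beta))=h+i\big).$$
Each binomial probability is $\lesssim(r\sigma_\lambda(\beta))^{-1/2}$. ∎

## 4 Proof of Theorem 2 (The Upper Bound)

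### 4.1 The Level Curve and a Change of Measure

Put $\ell=x/N$ and $\Gamma(p)=\max\{q\in[0,1]:kl(q\|p)\le\ell\}$. Since $kl$ is jointly convex, $\Gamma$ is concave. It is also non-decreasing, with $\Gamma(0)=0$. A *point* is a pair $(b,q)$ with $0<b<e^{-\ell}$ and $q=\Gamma(b)$. To each point we attach
$$\lambda=\ln\frac{q(1-b)}{b(1-q)},\qquad z=\frac u{1+ub}=\frac{q-b}{b(1-b)} .$$
Then $q=T_\lambda(b)$ and $\ell=\lambda q-\ln(1+ub)$. The partial derivatives of $kl(q\|b)$ in $q$ and $b$ are $\lambda$ and $-z$, so $\Gamma'(b)=z/\lambda$. We also attach
$$y(p)=1+z(p-b)=\frac{1+up}{1+ub},\qquad \phi(p)=y(p)-1-\ln y(p).$$
The function $\phi$ is convex, and $\phi(p)\gtrsim\min\{1,z^2(p-b)^2\}$. These definitions give the identity
$$\lambda X-\ln(1+up)=\ell+\big[\lambda(X-q)-z(p-b)\big]+\phi(p).\tag{1}$$

For a tree, let $\mathbb P_\lambda$ be the law under which step $j$ has success probability $T_\lambda(p_j)$. Define
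$$W_n=\sum_{j\le n}\big[\lambda(X_j-q)-z(p_j-b)\big],\qquad J_n=\sum_{j\le n}\phi(p_j).$$
By (1), on the first $n$ steps,
$$d\mathbb P=e^{-n\ell-W_n-J_n}\,d\mathbb P_\lambda .\tag{2}$$
The event $W_N\ge0$ says that the tangent at $(b,q)$ is crossed. The term $J_n$ is the price of using conditional means different from $b$.

We call a point *flat* if $\lambda\le1$ and *steep* otherwise. The next two lemmas are proved in Section 4.3.

**Lemma 7.** (a) The flat points form an interval of the curve. At a flat point,
$$z\asymp\lambda,\qquad b(1-b)\asymp q(1-q)\asymp\frac\ell{\lambda^2},\qquad \phi(p)\asymp\lambda^2(p-b)^2,\qquad \Big|\frac{d\lambda}{db}\Big|\lesssim\frac{\lambda^3}\ell .$$
If also $q\le1/4$, then $-d\lambda/db\asymp\lambda^3/\ell$.

(b) At a steep point,
$$q(1-q)\lesssim\ell,\qquad z\min\{b,1-b\}\ge\tfrac12q(1-q),\qquad |\Gamma(p)-q|\le2z|p-b|\quad\text{for all }p\in[0,1].$$

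For $v\in\{\frac12,\frac14,\dots\}$, a *block of size $v$* is one of the intervals $(v/2,v]$ and $[1-v,1-v/2)$. On a block, $q(1-q)\asymp v$. A *class of size $v$* consists of all flat points, or of all steep points, whose $q$ lies in one such block.

The following lemma is the source of the factor $1/\sqrt{\ln N}$. It implies that a tree cannot keep $J_n$ small for most points of a class on disjoint events.

**Lemma 8.** There is an absolute constant $c_1\in(0,1]$ with the following property. For every tree and every class of size $v$ there is a probability measure $\mathbb Q$ on $\{0,1\}^N$ such that
$$\mathbb E_\lambda[e^{-J_n};H]\le L\,\mathbb Q(H)+L^{-c_1v}$$
for all points of the class, all $n\le N$, all events $H$ determined by the first $n$ steps, and all $L\ge1$.

### 4.2 Summation over the Curve

**Proof of Theorem 2.** We first reduce the theorem to trees. For $x\le2$ it is trivial, since $g_N\ge1$. For $x\ge2$ we apply Lemma 5 to $(1+D-x)_+$, which dominates $\mathbf 1\{D\ge x\}$. The bound for trees then gives
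$$\mathbb P(D\ge x)\lesssim\int_{x-1}^\infty g_N(s)e^{-s}\,ds\lesssim g_N(x)e^{-x},$$
because $g_N(s)\lesssim g_N(x)\sqrt{s/x}$ for $s\ge x/2$.

Now fix a tree. By the symmetry $X_j\mapsto1-X_j$, it suffices to treat $\{D\ge x,\ S_N>N\bar p_N\}$. This event is the disjoint union of
$$E_k=\{S_N=k,\ \bar p_N\le b_k\},\qquad 1\le k\le N,$$
where $b_k<k/N$ solves $kl(k/N\|b_k)=\ell$.

The AM-GM inequality gives $\mathbb P(E_N)\le b_N^N=e^{-x}$. For $k<N$, the point $(b_k,k/N)$ has $W_N\ge0$ on $E_k$, so (2) gives $\mathbb P(E_k)\le e^{-x}$. This settles bounded $N$, and we assume from now on that $N$ is large.

*Flat classes.* Consider a non-empty flat class of size $v$. By Lemma 7(a), $v\gtrsim\ell$ and $\lambda^2\asymp\ell/v$ throughout the class. Its values of $b$ fill an interval of length $\lesssim v$. We cut this interval into $\lceil\sqrt x\rceil$ equal cells and choose a point $(b,q)$ in each.

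Let $(b',q')$ be another point of the same cell, with parameter $\lambda'$. Then $|b'-b|\lesssim v/\sqrt x$ and $|\lambda'-\lambda|\lesssim\lambda/\sqrt x$. Write $\chi^2(s\|t)=\frac{(s-t)^2}{t(1-t)}$, with $0/0=0$, and recall that $kl\le\chi^2$. Since $\partial_sT_s(p)=\sigma_s(p)\asymp p(1-p)$ for $s\in[0,1]$,
$$\chi^2(T_s(p)\|T_{s'}(p))\lesssim p(1-p)(s-s')^2\qquad\text{for }s,s'\in[0,1].\tag{3}$$
At $X=q'$ and $p=b'$, the left-hand side of (1) equals $\ell-kl(q'\|T_\lambda(b'))$. Hence
$$\lambda(q'-q)-z(b'-b)=-kl(T_{\lambda'}(b')\|T_\lambda(b'))-\phi(b')\ge-C\lambda^2v/x\ge-C'/N .$$

Let $H$ be the union of the events $E_k$ with $b_k$ in the cell. By the last display, the chosen point has $W_N\ge-C'$ on $H$. Thus (2) gives $e^x\mathbb P(H)\lesssim\mathbb E_\lambda[e^{-J_N};H]$. The events $H$ of different cells are disjoint. Lemma 8 with $L=x^{1/4}$ therefore bounds the contribution of the class to $e^x\sum_k\mathbb P(E_k)$ by a constant times
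$$x^{1/4}+\sqrt x\,x^{-c_1v/4}\le2\sqrt x\,x^{-c_1v/4}.$$

If $x\le\sqrt N$, there are $O(\ln N)$ flat classes, and their total is $\lesssim\sqrt x\ln N\asymp g_N(x)$. If $x>\sqrt N$, the total is $\lesssim\sqrt x\sum_ve^{-c_1v\ln N/8}$. The numbers $v\ln N$ form a geometric sequence and are $\gtrsim x/N_*$. So the sum is $\lesssim\ln(eN_*/x)$ for $x\le N_*$, and $\lesssim\sqrt{N_*/x}$ for $x>N_*$. In all cases the flat classes contribute $\lesssim g_N(x)$.

*Steep classes with $v\le1/\ln N$.* Lemma 6 gives $e^x\mathbb P(E_k)\lesssim(Nv)^{-1/2}$. A block contains at most $Nv$ of the values $k/N$, so the class contributes $\lesssim\sqrt{Nv}$. By Lemma 7(b) we also have $v\lesssim\ell$. The total is therefore $\lesssim\sqrt{x_*}\le g_N(x)$.

*Steep classes with $v>1/\ln N$.* These are empty unless $x\gtrsim N_*$, so it suffices to bound their total by $C\sqrt{N_*}$. We apply Lemma 8 to the first half of the sequence and Lemma 6 to the second half.

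Let $n=\lfloor N/2\rfloor$ and $r=N-n$. For the point $(b,q)=(b_k,k/N)$ define
$$H_k=\{z|\bar p_n-b|\le N^{-1/4}\}.$$
Outside $H_k$, convexity gives $J_N\ge n\phi(\bar p_n)\gtrsim\sqrt N$. By (2), $e^x\mathbb P(E_k\setminus H_k)\le e^{-c\sqrt N}$, and these terms sum to $O(1)$.

On $H_k$, put $\beta=b+\frac nr(b-\bar p_n)$. The event $E_k$ requires the last $r$ conditional means to average at most $\beta$. By Lemma 7(b),
$$|\beta-b|\lesssim N^{-1/4}(\ln N)\min\{b,1-b\}.$$
Hence $\beta\in(0,1)$ and $\sigma_\lambda(\beta)\asymp v$. Using Lemma 6 and $1+u\beta\le(1+ub)e^{z(\beta-b)}$, we obtain on $H_k$
$$\mathbb P(E_k\mid X_1,\dots,X_n)\lesssim\frac{e^{-\lambda(k-S_n)}(1+u\beta)^r}{\sqrt{Nv}}\le\frac{e^{-r\ell+W_n}}{\sqrt{Nv}} .$$
With (2), this gives $e^x\mathbb P(E_k\cap H_k)\lesssim(Nv)^{-1/2}\,\mathbb E_\lambda[e^{-J_n};H_k]$.

By Lemma 7(b), $H_k$ implies $|\Gamma(\bar p_n)-k/N|\le2N^{-1/4}$. So at most $5N^{3/4}$ of the events $H_k$ occur simultaneously, and $\sum_k\mathbb Q(H_k)\le5N^{3/4}$. Lemma 8 with $L=N^{1/8}$ bounds the contribution of the class by a constant times
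$$\frac{N^{7/8}+Nv\,N^{-c_1v/8}}{\sqrt{Nv}}=\frac{N^{3/8}}{\sqrt v}+\sqrt{N_*}\,\sqrt{v\ln N}\;e^{-c_1v\ln N/8}.$$
The sum over dyadic $v>1/\ln N$ is $\lesssim N^{3/8}\sqrt{\ln N}+\sqrt{N_*}\lesssim\sqrt{N_*}$. ∎

### 4.3 Proofs of Technical Lemmas for Section 4

**Proof of Lemma 7.** We have $\partial_s\ln\sigma_s=1-2T_s\in[-1,1]$, and
$$q-b=\int_0^\lambda\sigma_s(b)\,ds,\qquad \ell=\int_0^\lambda s\,\sigma_s(b)\,ds.\tag{4}$$

(a) A point is flat exactly when $kl(q\|T_{-1}(q))\ge\ell$. The left-hand side equals $q+\ln(1-q+q/e)$, which is concave in $q$. So the flat points form an interval.

At a flat point the numbers $\sigma_s(b)$, $0\le s\le\lambda$, agree up to a factor $e$. Also $u\asymp\lambda$ and $y(p)\in[1/e,e]$. Together with (4), this gives the first three claims. Differentiating $\lambda$ along the curve gives
$$\frac{d\lambda}{db}=\frac{z}{\lambda q(1-q)}-\frac1{b(1-b)}=\frac1{b(1-b)}\Big(\frac1\lambda\int_0^\lambda\frac{\sigma_s(b)}{\sigma_\lambda(b)}\,ds-1\Big).$$
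The integrand lies in $[e^{-\lambda},e^\lambda]$, so the bracket is $O(\lambda)$. If $q\le1/4$, the integrand is at most $e^{-(\lambda-s)/2}$, so the bracket is at most $-c\lambda$.

(b) Restricting the second integral in (4) to $[\lambda-1,\lambda]$ gives $\ell\ge q(1-q)/(2e)$. Next,
$$zb=q(1-e^{-\lambda})\ge q/2,\qquad z(1-b)=u(1-q)\ge1-q .$$
For $p\ge b$, concavity gives $0\le\Gamma(p)-q\le(z/\lambda)(p-b)$. For $p\le b$, it gives $\Gamma(p)\ge qp/b$, so $0\le q-\Gamma(p)\le(q/b)(b-p)\le2z(b-p)$. ∎

**Proof of Lemma 8.** We read the current conditional mean as an estimate of the point and use it to predict the next bit. Specifically, we construct a function $Q:[0,1]\to[0,1]$, depending only on the class, such that every point of the class satisfies
$$\chi^2(T_\lambda(p)\|Q(p))\lesssim\phi(p)/v\qquad\text{for all }p\in[0,1].\tag{5}$$

For a flat class, project $p$ onto the closure of its interval of values of $b$. Let $\hat\lambda$ be the parameter of the resulting point, and put $Q(p)=T_{\hat\lambda}(p)$. Lemma 7(a) gives $|\hat\lambda-\lambda|\lesssim\lambda\min\{1,|p-b|/v\}$. Also $p(1-p)\lesssim v+|p-b|$. By (3), the left-hand side of (5) is $\lesssim\lambda^2(p-b)^2/v\asymp\phi(p)/v$.

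For a steep class, let $Q(p)$ be the projection of $\Gamma(p)$ onto the closure of the block. Then $Q(p)(1-Q(p))\gtrsim v$, and $|Q(p)-q|\le2|y(p)-1|$ by Lemma 7(b). A direct calculation gives
$$T_\lambda(p)-q=\frac{q(1-q)}{q-b}\cdot\frac{y(p)-1}{y(p)}.$$
The first factor is at most $2$, because $q-b=zb(1-b)\ge q(1-q)/2$. Treating $y(p)\ge1/2$ and $y(p)<1/2$ separately, we get $|T_\lambda(p)-Q(p)|\le\min\{1,6|y(p)-1|\}$. This proves (5).

Let $\mathbb Q$ be the law under which step $j$ has success probability $Q(p_j)$. Let $Z_n=d\mathbb P_\lambda/d\mathbb Q$ on the first $n$ steps. Choose $c_1\le1$ so that $\alpha=c_1v$ satisfies $\alpha\chi^2\le\phi$ in (5). By Jensen's inequality,
$$\mathbb E_\lambda\big[(Z_j/Z_{j-1})^\alpha\mid X_1,\dots,X_{j-1}\big]\le\big(1+\chi^2(T_\lambda(p_j)\|Q(p_j))\big)^\alpha\le e^{\phi(p_j)}.$$
Hence $\mathbb E_\lambda[Z_n^\alpha e^{-J_n}]\le1$. The part of $H$ where $Z_n>L$ therefore contributes at most $L^{-\alpha}$. The part where $Z_n\le L$ contributes at most $L\,\mathbb Q(H)$. ∎

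## 5 Proof of Theorem 3 (The Lower Bound)

Independent Bernoulli variables with mean $e^{-x/N}$ give $\mathbb P(D\ge x)\ge e^{-x}$. This settles bounded $N$, so we assume that $N$ is large. We use two constructions. In both, $K$ is a large absolute constant, the hidden constants do not depend on $K$ until it is fixed, and $N$ is large given $K$. Both use the fact that $\lambda e^\lambda-u\asymp\lambda^2$ for $\lambda\in(0,1]$.

### 5.1 Levels $x\le N^{1/3}$: Optional Stopping

We use a change of measure to a mixture, as in the theory of repeated significance tests (Lai and Siegmund, 1977). Let $p=N^{-1/3}$ and
$$F_j(\lambda)=\lambda S_j-(e^\lambda-1)pj,\qquad \tau=\min\{j:\max_{0\le\lambda\le1}F_j(\lambda)\ge x\}.$$
Set $p_j=p$ for $j\le\tau$ and $p_j=0$ afterwards. If $\tau\le N$, then $D\ge\lambda S_N-N\ln(1+u\bar p_N)\ge F_\tau(\lambda)$ for all $\lambda$, and so $D\ge x$.

Let $\lambda\in[N^{-1/12},1]$ and $n_\lambda=\lceil Kx/(\lambda^2p)\rceil$, which is at most $N$. Under $\mathbb P_\lambda$, the process $F_j(\lambda)$ is a random walk up to time $\tau$. Its steps have mean $\gtrsim\lambda^2p$ and variance $\lesssim\lambda^2p$. By Chebyshev's inequality we can fix $K$ so that $\mathbb P_\lambda(\tau\le n_\lambda)\ge1/2$. On this event, since $xp\le1$,
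$$\frac{d\mathbb P_\lambda}{d\mathbb P}=\frac{e^{\lambda S_\tau}}{(1+up)^\tau}\le e^{F_\tau(\lambda)+n_\lambda u^2p^2/2}\lesssim e^{F_\tau(\lambda)}.$$
Therefore
$$\mathbb E[e^{F_\tau(\lambda)};\tau\le N]\gtrsim1\qquad\text{for all }\lambda\in[N^{-1/12},1].\tag{6}$$

On $\{\tau\le N\}$, let $\lambda_*$ maximize $F_\tau$ on $[0,1]$. The maximum lies in $[x,x+1]$. Put $A=p\tau$ and $s=F_\tau'(\lambda_*)\ge0$, noting that $s=0$ unless $\lambda_*=1$. Since $F_\tau(0)=0$ and $-F_\tau''\in[A,eA]$, Taylor's formula gives $x\asymp s\lambda_*+A\lambda_*^2$. It follows that
$$F_\tau(\lambda)\le\lambda F_\tau'(0)\le Cx\lambda/\lambda_*,\qquad F_\tau(\lambda)\le x+1-cx(\lambda/\lambda_*-1)^2 .$$

We integrate $e^{F_\tau}$ against $\sqrt x\,d\lambda/\lambda$ on $[N^{-1/12},1]$. This measure has total mass $\asymp g_N(x)$. There are three ranges:

- $\lambda\le\lambda_*/(2x)$ contributes $\lesssim g_N(x)$, by the first inequality.
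- $\lambda_*/(2x)<\lambda<\lambda_*/2$ contributes $\lesssim\sqrt x\,(\ln x)\,e^{x-cx/4}\lesssim e^x$, by the second.
- $\lambda\ge\lambda_*/2$ contributes $\lesssim e^x$, by the second inequality and a Gaussian integral.

Integrating (6) thus gives $g_N(x)\lesssim(g_N(x)+e^x)\,\mathbb P(\tau\le N)$, which is the claim.

### 5.2 Levels $N^{1/3}<x\le N_*$: Learning and Steering

We build a single tree that, under each of many measures $\mathbb P_\lambda$, first identifies $\lambda$ and then steers to a position just beyond the corresponding tangent. Put
$$\theta=x/N_*=\ell\ln N\in[N^{-2/3},1],\qquad \lambda_0=\tfrac12\theta^{1/24}.$$
Along the curve, $\lambda\ge\ell/q\to\infty$ as $q\to0$. At $q=1/4$, Lemma 7 gives $\lambda\asymp\sqrt\ell$, which is below $\lambda_0$. By Lemma 7(a), each $\lambda\in[\lambda_0,1]$ therefore belongs to a unique point with $q\le1/4$, and its first coordinate satisfies
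$$b(\lambda)\asymp\ell/\lambda^2\lesssim\theta^{11/12}/\ln N,\qquad |b'(\lambda)|\lesssim\ell\lambda_0^{-3}.\tag{7}$$
Define the grid $G=\{e^{-iK/\sqrt x}:i=0,1,\dots\}\cap[\lambda_0,1]$. It has $|G|\gtrsim g_N(x)/K$ elements. We describe the tree and analyze it under $\mathbb P_\lambda$ for a fixed $\lambda\in G$, writing $b=b(\lambda)$.

*Learning.* We run stages $m=0,\dots,M$ of lengths $2^m$, where $M$ is the largest integer with $n=2^{M+1}-1\le N/2$. Start from $\hat\lambda_{-1}=1$. Throughout stage $m$ use the conditional mean $p=b(\hat\lambda_{m-1})$. Then choose $\hat\lambda_m\in[\lambda_0,1]$ so that $T_{\hat\lambda_m}(p)$ is closest to the frequency of ones in that stage.

The frequency has conditional mean $T_\lambda(p)$ and variance $\lesssim2^{-m}p$, while $\partial_sT_s(p)\asymp p$. Hence the error $e_m=\mathbb E_\lambda(\hat\lambda_m-\lambda)^2$ satisfies
$$e_m\lesssim\frac{\mathbb E_\lambda\hat\lambda_{m-1}^2}{2^m\ell}\le\frac1{2^m\ell}.$$
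In particular, $e_M\lesssim(\lambda^2+e_{M-1})/x\lesssim\lambda^2/x$, because $e_{M-1}\lesssim1/x\lesssim\lambda_0^2$. Let $\tilde\lambda$ be the element of $G$ nearest to $\hat\lambda_M$. Chebyshev's inequality gives
$$\mathbb P_\lambda(\tilde\lambda\ne\lambda)\lesssim K^{-2}.\tag{8}$$
By (7), the conditional means used so far satisfy
$$\mathbb E_\lambda\sum_{j\le n}(p_j-b)^2\lesssim\ell^2\lambda_0^{-6}\sum_{m=0}^M2^me_{m-1}\lesssim\ell\lambda_0^{-6}\ln N\asymp\theta^{3/4}.\tag{9}$$

The increment of $W_j$ is $d(p_j)+\xi_j$, where
$$d(p)=\lambda(T_\lambda(p)-q)-z(p-b),\qquad \xi_j=\lambda(X_j-T_\lambda(p_j)).$$
Under $\mathbb P_\lambda$, the $\xi_j$ are martingale differences with conditional variance $\lesssim\lambda^2p_j$. We have $d(b)=0$ and, for $p\lesssim1/\ln N$,
$$d'(p)=\lambda e^\lambda-u+O(\lambda^2(p+b))\asymp\lambda^2.\tag{10}$$
Now (7), (9), (10) and the Cauchy-Schwarz inequality give
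$$\mathbb E_\lambda W_n^2\lesssim\lambda^2N\theta^{3/4}.\tag{11}$$

*Steering.* After step $n$ the tree computes $b$, $W$ and $d$ from $\tilde\lambda$. We describe it on the event $\{\tilde\lambda=\lambda\}$, and write $\mathbb E'$ for $\mathbb E_\lambda$ restricted to that event.

By (7) and (10), there is an absolute $c_0\in(0,1]$ such that $d$ takes every value in $[-c_0\ell,c_0\ell]$ on $[b/2,2b]$. For $n\le j\le N$ put
$$r_j=N-j+K/\ell,\qquad U_j=(W_j-c_0K)/r_j .$$
Let $\tau$ be the first such $j$ with $|U_j|>c_0\ell$, and $\tau=\infty$ if there is none. For $j<\tau$ choose $p_{j+1}\in[b/2,2b]$ with $d(p_{j+1})=-U_j$. For $j\ge\tau$ choose $p_{j+1}=b$.

This rule imitates the drift of a Brownian bridge. Before $\tau$ it gives $U_{j+1}=U_j+\xi_{j+1}/r_{j+1}$, and $\xi_{j+1}$ has conditional variance $\lesssim\ell$. By (11), since $\lambda^2N\theta^{3/4}\ge x/4\ge K^2$,
$$\mathbb E'U_{j\wedge\tau}^2\lesssim\frac{\lambda^2\theta^{3/4}}N+\frac\ell{r_j}.\tag{12}$$
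The first term is $o(\ell^2)$, because $N\theta^{3/4}\le xN^{1/6}\ln N=o(x^2)$. Chebyshev's inequality at $j=N$ gives
$$\mathbb P_\lambda(\tilde\lambda=\lambda,\ \tau\le N)\lesssim o(1)+1/K.\tag{13}$$

If $\tau=\infty$, then $|W_N-c_0K|\le r_Nc_0\ell=c_0K$, so $0\le W_N\le2K$. Moreover, (10) and Lemma 7(a) give $\phi(p_{j+1})\lesssim U_j^2/\lambda^2$ for $j\ge n$. Combining (9) and (12),
$$\mathbb E'[J_N;\tau=\infty]\lesssim\theta^{3/4}+\lambda_0^{-2}\ell\ln N\lesssim1.\tag{14}$$

*Conclusion.* By (8), (13), (14) and Markov's inequality, we can fix $K$ so that, for every $\lambda\in G$, the event
$$A_\lambda=\{\tilde\lambda=\lambda,\ \ 0\le W_N\le2K,\ \ J_N\le K\}$$
has $\mathbb P_\lambda(A_\lambda)\ge1/2$. Then (2) gives $\mathbb P(A_\lambda)\ge\frac12e^{-x-3K}$. Convexity of $kl$ gives $D\ge x+W_N\ge x$ on $A_\lambda$. The events $A_\lambda$ are disjoint, so
$$\mathbb P(D\ge x)\ge\tfrac12|G|\,e^{-x-3K}\gtrsim g_N(x)e^{-x}.\qquad∎$$

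## 6 Discussion

We showed that the $kl$ inequality for a single martingale holds with arbitrary conditional means, and we found the order of the resulting loss. At a fixed confidence level the radius gains an iterated logarithm of $N$. Uniformly over confidence levels, the factor $2$ of the constant-mean case becomes $\Theta(\sqrt{N/\ln N})$. The covering argument and the binomial comparison alone would give $\sqrt N$. The further gain is the cumulative cost of learning one parameter, and Section 5.2 shows that no larger gain is possible.

Two questions remain. We did not track the absolute constants, and numerical use of Theorem 2 would require good explicit values. Also, for $x>N/\ln N$ we have only an upper bound. This does not affect Corollary 4, but the exact order of the tail at those levels is open.
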